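# An exponential separation between end-to-end and full-field learning in elliptic homogenization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate for a parameter-to-observable map can be trained on the observable alone or on the field from which the observable is computed. Huang, Nelsen, and Trautner compared upper bounds for these two approaches in a diagonal linear model, and left lower bounds and nonlinear maps open. This paper gives a minimax comparison for a nonlinear map, the effective tensor of a periodic planar composite. The conductivity has contrast $\kappa$ and depends in an unknown affine way on $d$ binary design variables. From $N$ flux fields, a squared error of order $N^{-1}\log d$ is attainable at every fixed contrast. From $N$ effective tensors, even exact ones, the best rate in high dimension is $N^{-\Theta(1/\sqrt\kappa)}$. Once $\kappa$ is of order $d^2$, the map is determined exactly by $O(d)$ random flux fields with high probability, while $2^{d-1}$ effective tensors leave a constant error. The lower bound rests on a realization theorem: every function on the Boolean cube that is close enough to one is exactly the effective conductivity of a switchable composite. We also determine how accurate the fields must be for the advantage to survive, and prove a superpolynomial separation in the statistical query model at fixed contrast.

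## 1. Introduction

A simulation usually computes far more than it is asked to report. To return the effective conductivity of a composite, a solver first finds the current at every point of a unit cell and then averages it. Anyone who builds a surrogate for the resulting parameter-to-observable (PtO) map must decide what to keep. *End-to-end learning* trains on the quantity of interest (QoI) alone. *Full-field learning* trains on the fields and applies the QoI to the learned forward map.

Huang, Nelsen, and Trautner [15] asked which approach needs fewer samples. For a linear functional of a diagonal linear operator, they proved upper bounds that favor full-field learning when the QoI is smooth. They observed a similar advantage in nonlinear experiments, most clearly in elliptic homogenization. They identified lower bounds and nonlinear maps as open directions.

This paper addresses both for the homogenization problem, where the gap turns out to be much larger than the linear theory suggests. In the comparison of [15], for a smooth QoI, the squared error decays like $N^{-1}$ with full-field data and faster than $N^{-1/2}$ with end-to-end data. In homogenization, the full-field exponent is still one, but the end-to-end exponent tends to zero as the contrast grows.

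The mechanism is nonlinear. The design variables can steer the current into one of exponentially many hidden regions. The effective tensor then reports essentially on the selected region. The flux field reports on all regions at once, because some current passes through each of them.

### 1.1. Contributions

The results are as follows.

- **(C1)** We prove that every function of $k$ bits within $\frac1{20}e^{-9k/\sqrt\kappa}$ of one is exactly an effective conductivity at contrast $\kappa$.
- **(C2)** We show that the minimax rate exponent is one for full-field learning and of order $\kappa^{-1/2}$ for end-to-end learning, over the same class of equations. The sample complexities differ exponentially.
- **(C3)** We find the order of the full-field exponent when the training fields carry solver error.
- **(C4)** We separate the two approaches in the statistical query model at every fixed contrast $\kappa\ge4$.

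### 1.2. Related work

The closest work is [15]. Neural operator approximation of the cell problem is studied in [7]. Minimax lower bounds for nonlinear operator learning are available for classes defined by smoothness [19] or holomorphy [14], and the latter work also treats linear QoIs. The hard instances in those bounds need not come from a differential equation. Here it is essential that they do, since the equation is what makes the field informative. For linear elliptic solution operators, [10, 25] show that well-chosen full-field data are very efficient. Separations between intermediate and final supervision are known for chain-of-thought learning [17].

The proofs draw on several existing ideas. Our switch is a product coefficient, as in Marino and Spagnolo [20], obtained from a change of variables [22]. Iterated laminates that concentrate energy appear in Faraco's work on integrability exponents [12]. Jeffery and Kimmel [16] relate Boolean formulas to effective resistance in networks whose edges can be removed. We need bounded contrast and exactly prescribed values, because one exact real label could otherwise reveal the whole microstructure. The statistical query bound uses the parity argument of [8, 18].

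The end-to-end upper bound is included to show that the lower bound has the right order. It combines coefficient recursions like those of [5, 6] with Fourier thresholding as in [11]. Stability with respect to rough coefficients follows the approach of [9, 21]. Recovering a smooth conductivity from two currents is the basis of current density impedance imaging [13]. For measurable coefficients we use the Jacobian theorem of Alessandrini and Nesi [1]. Fitting an affine equation to snapshots is in the spirit of operator inference [23].

### 1.3. Notation

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Unlabeled integrals are over $\mathbb T^2$. We write $|\cdot|$ for the Euclidean and Frobenius norms and for Lebesgue measure, and $\|\cdot\|_r$ for the $L^r(\mathbb T^2)$ norm. For $z\in\{\pm1\}^d$ and $S\subseteq\{1,\dots,d\}$, let $z^S=\prod_{j\in S}z_j$. Coefficients in this orthonormal basis are called Walsh coefficients. The positive constants $c,C$ are absolute and may change between occurrences, while $C_\kappa$ may depend on $\kappa$. The relation $\simeq$ means equality up to absolute constant factors.

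Throughout, $\kappa\ge4$ and

$$K=\sqrt\kappa,\qquad m=\frac{K+K^{-1}}2,\qquad s=\frac{K-K^{-1}}2,\qquad \theta=\frac{K-1}{K+1}.$$

Since $K\ge2$, it holds that

$$e^{-2.2/K}\le\theta\le e^{-2/K}.\tag{1.1}$$

### 1.4. Outline

Section 2 formulates the learning problem. Section 3 states the realization theorem (C1). Section 4 states and discusses the results on learning (C2)–(C4), and Section 5 concludes. Appendices A and B contain the proofs.

## 2. The homogenization learning problem

### 2.1. A review of the cell problem

Call $a\in L^\infty(\mathbb T^2)$ *admissible* if $K^{-1}\le a\le K$ almost everywhere. For $i=1,2$, the corrector $\chi_i\in H^1(\mathbb T^2)$ is the mean-zero solution of

$$\nabla\cdot\big(a(e_i+\nabla\chi_i)\big)=0.$$

Let $E$ be the matrix field with columns $e_i+\nabla\chi_i$, and let $J=aE$ be the flux. The forward map and the QoI are

$$G(a)=(E,J)\in L^2(\mathbb T^2;\mathbb R^{2\times2})^2,\qquad q(E,J)=\int J .$$

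The effective tensor $q(G(a))$ is symmetric, with eigenvalues in $[K^{-1},K]$. The QoI is linear and has norm one.

### 2.2. Setup and data access models

**Assumption 2.1** (affine composite). The input $z$ has the uniform law $\nu$ on $\{\pm1\}^d$. The unknown coefficient belongs to the class $\mathcal A$ of functions

$$a(x,z)=\psi_0(x)+\sum_{j=1}^dz_j\psi_j(x)$$

that are admissible for every $z$. Equivalently, $\psi=(\psi_0,\dots,\psi_d)$ is measurable and takes values in the polytope

$$P=\Big\{\psi\in\mathbb R^{d+1}:\ |\psi_0-m|+\sum_{j\ge1}|\psi_j|\le s\Big\}.$$

For example, $z_j$ may choose between two materials in a region of unknown shape. Write $G_a(z)=G(a(\cdot,z))$. The PtO map is $\Psi_a=q\circ G_a$.

Let $z_1,\dots,z_N$ be independent inputs with law $\nu$, and let $\delta\in[0,1]$ be a solver tolerance. The learner knows $\mathcal A$ and the form of the cell problem. It receives the inputs together with one of two kinds of labels.

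- **(EE)** *End-to-end learning:* $Y_n=\widetilde\Psi(z_n)$, where $\max_z|\widetilde\Psi(z)-\Psi_a(z)|\le\delta$.
- **(FF)** *Full-field learning:* $Y_n=\widetilde G(z_n)$, where $\max_z\|\widetilde G(z)-G_a(z)\|_2\le\delta$.

**Definition 2.2** (minimax risks). For either access model, set

$$\mathcal R(N,\delta)=\inf_{\widehat\Psi}\ \sup\ \mathbb E\int|\widehat\Psi(z)-\Psi_a(z)|^2\,\nu(dz).$$

The infimum is over all possibly randomized estimators. The supremum is over $a\in\mathcal A$ and all permitted $\widetilde\Psi$ or $\widetilde G$. We denote the two risks by $\mathcal R_{\rm EE}$ and $\mathcal R_{\rm FF}$.

Applying $q$ to the labels shows that $\mathcal R_{\rm FF}\le\mathcal R_{\rm EE}$.

## 3. Realization theory for switchable composites

Although the coefficient is affine in $z$, its effective tensor can encode an arbitrary table of values.

**Theorem 3.1** (exact realization). *Let $1\le k\le d$ and $w_k=\theta^{4k}/20$. For every $g\colon\{\pm1\}^k\to[-w_k,w_k]$, there exists $a\in\mathcal A$ such that*

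$$\Psi_a(z)=\big(1+g(z_{\le k})\big)I\qquad\text{for all }z\in\{\pm1\}^d,$$

*where $z_{\le k}$ consists of the first $k$ coordinates of $z$. The coefficient can be taken constant on the squares of an $M\times M$ grid, where $M=M(k,\kappa)$ does not depend on $g$ or $d$.*

The amplitude $w_k$ stays of order one until $k$ exceeds a multiple of $\sqrt\kappa$.

The proof in Appendix A uses a checkerboard with two identical isotropic squares and two laminated squares. One bit sets the direction of lamination. For either value of the bit, the effective tensor is the identity. However, a fraction $1-O(1/K)$ of the energy lies in the isotropic square that the bit selects. Nesting $k$ such checkerboards gives a tree with $2^k$ leaves. A fixed point argument then adjusts the conductivities of the leaves so that their interactions cancel exactly.

## 4. Statistical theory for the effective tensor

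### 4.1. Main results

The first theorem describes the limits of end-to-end learning.

**Theorem 4.1** (end-to-end learning: minimax rate). *For $N\le2^{d-1}$ and $\delta\in[0,1]$,*

$$\frac1{400}(4N)^{-26/\sqrt\kappa}\ \le\ \mathcal R_{\rm EE}(N,\delta)\ \le\ C\kappa^3\Big(\frac{\log2d}N+\delta^2\Big)^{c/\sqrt\kappa}.$$

*The upper bound holds for all $N$. The lower bound remains valid if the training inputs are chosen adaptively from $\{\pm1\}^d$.*

With full-field data, the contrast moves from the exponent to the prefactor.

**Theorem 4.2** (full-field learning: minimax rate). *For all $N$ and $d$,*

$$\mathcal R_{\rm FF}(N,0)\le\min\Big\{C\kappa^6\,\frac{\log2d}N,\ \ \kappa\,2^{d+2-N}\Big\}.$$

*This bound is attained by a plug-in estimator $q\circ G_{\widehat a}$ that uses only the fluxes. The estimator recovers $G_a$ exactly with probability at least $1-2^{d+1-N}$. Conversely, if $d\ge2N$, then $\mathcal R_{\rm FF}(N,0)\ge\kappa/(15N)$.*

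The next theorem determines the effect of solver error.

**Theorem 4.3** (full-field learning: inexact fields). *For $\delta\in(0,1]$,*

$$\mathcal R_{\rm FF}(N,\delta)\le C_\kappa\Big(\frac{\log2d}N+\delta^{c/\kappa}\Big).$$

*If $d\ge8\log2N$, then also*

$$\mathcal R_{\rm FF}(N,\delta)\ge c\,N^{-C/\sqrt\kappa}\,\delta^{C/\kappa}.$$

The last theorem concerns computation. A *statistical query* with tolerance $\tau$ specifies a $[-1,1]$-valued function of an input and its exact label. It receives the mean of this function up to an adversarial error $\tau$ [18]. Gradient descent on a population loss, with bounded gradients known up to a tolerance, is an algorithm of this type for any architecture.

**Theorem 4.4** (statistical query separation). *Let $0<\varepsilon<1/20$, and suppose that*

$$k=\Big\lfloor\frac{\sqrt\kappa}9\log\frac1{20\varepsilon}\Big\rfloor$$

*satisfies $1\le k\le d$. Restrict $\mathcal A$ to coefficients that are constant on the squares of the $M(k,\kappa)\times M(k,\kappa)$ grid.*

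1. *An end-to-end algorithm that, for every such coefficient, attains $L^2(\nu)$ error at most $\varepsilon$ with probability at least $1/2$ needs at least $\tau^2\big(\frac12\binom dk-1\big)$ queries of tolerance $\tau$.*
2. *A full-field algorithm attains this error with $M^2(d+1)$ queries of tolerance $c\varepsilon^2\kappa^{-6}$.*

Since $k\to\infty$ as $\varepsilon\to0$, no end-to-end algorithm has query count and inverse tolerance polynomial in $d$, $M$, and $1/\varepsilon$. This holds even at $\kappa=4$.

### 4.2. Discussion

The full-field estimator has three steps. It recovers $a(\cdot,z_n)$ from each flux, regresses these coefficients on $z_n$ separately at each point $x$, and solves the fitted cell problem. Some use of the structure of the fields is necessary. If a full-field estimator has the form $\sum_n\omega_n(z)Y_n$, with scalar weights that depend only on the inputs, then applying $q$ turns it into an end-to-end estimator. Theorem 4.1 therefore limits polynomial least squares in a fixed space and regression with a fixed scalar kernel, even when they are trained on fields.

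**Remark 4.5** (other field data). The experiment in [15] uses the corrector as the field. By Lemma B.3, Theorem 4.2 also holds when each label consists of the correctors and the effective tensor.

Pointwise relative errors, such as rounding errors, are much less harmful than the absolute errors of Theorem 4.3. If $E$ and $J$ are known to relative accuracy $\delta\le1/2$, then $a=|J|/|E|$ is known to within $4K\delta$. Lemma B.4 then gives the risk bound $C\kappa^7(\delta^2+N^{-1}\log2d)$.

The lower bounds are worst-case statements. They use very fine microstructures, whose resolution $M$ we do not quantify. We have not optimized the constant $26$, which separates the two rate exponents for $\kappa>676$.

### 4.3. Sample complexity comparison

Let $N_{\rm EE}(\varepsilon)$ and $N_{\rm FF}(\varepsilon)$ be the smallest sample sizes for which the respective risks, with $\delta=0$, are at most $\varepsilon^2$.

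**Corollary 4.6** (sample complexity comparison).

1. *For $0<\varepsilon<1/20$,*
$$\min\Big\{2^{d-1},\ \tfrac14(20\varepsilon)^{-\sqrt\kappa/13}\Big\}\le N_{\rm EE}(\varepsilon)\le(\kappa/\varepsilon)^{C\sqrt\kappa}\log2d,$$
$$N_{\rm FF}(\varepsilon)\le\min\big\{C\kappa^6\varepsilon^{-2}\log2d,\ \ d+3+\log_2(\kappa/\varepsilon^2)\big\}.$$
2. *If $\sqrt\kappa\ge18d$, then $\mathcal R_{\rm EE}(2^{d-1},0)\ge1/1100$. In contrast, $2d+1$ fluxes determine $\Psi_a$ exactly with probability at least $1-2^{-d}$.*
3. *Let $d=2N$ and $\delta=N^{-\beta}$ with $1/2\le\beta\le\infty$. Let $\rho_{\rm EE}$ and $\rho_{\rm FF}$ be any limit points of $-\log\mathcal R/\log N$ as $N\to\infty$ for the respective risks. Then*
$$\rho_{\rm EE}\simeq\frac1{\sqrt\kappa},\qquad \rho_{\rm FF}\simeq\min\Big\{1,\ \frac1{\sqrt\kappa}+\frac\beta\kappa\Big\}.$$
*Moreover, $\rho_{\rm FF}=1$ when $\beta\ge C\kappa$.*

The corollary gives two insights.

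- **(I1)** *Discarding the field can cost exponentially many solves.* In the regime of part 2, no end-to-end method does much better than tabulating all designs.
- **(I2)** *The advantage depends on solver accuracy.* Fields with error $N^{-O(\sqrt\kappa)}$ improve the exponent by at most a constant factor. An exponent of order one requires error $N^{-\Omega(\kappa)}$, and error $N^{-C\kappa}$ gives the parametric rate.

## 5. Conclusion

For the effective tensor of a planar composite, full-field data can be exponentially more valuable than observations of the QoI. The comparison is minimax over one class of equations, and the end-to-end lower bound needs no noise.

Several questions remain. The end-to-end exponent is determined here only up to an absolute factor. The bound for inexact fields uses both $E$ and $J$, and we do not know the sharp dependence on $\delta$ when only $J$ is observed. Finally, the full-field argument is planar because it relies on the positivity of $\det E$, which can fail in three dimensions.

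## Appendix A. Proofs for Section 3

### A.1. Energy shares

Call a matrix field $A$ *square-symmetric* if $A(Rx)=RA(x)R^\top$ for the reflection $R=\operatorname{diag}(-1,1)$ and for the exchange of coordinates. Scalar fields and sets are square-symmetric if they are invariant under these two maps. The effective tensor of a square-symmetric coefficient commutes with both maps, so it is a multiple of $I$.

**Lemma A.1** (energy shares). *Let $\{\Omega_\sigma\}$ be finitely many disjoint square-symmetric sets. For positive $y=(y_\sigma)$, let $A_y$ be a bounded, uniformly positive definite, square-symmetric field of symmetric matrices. Suppose that $A_y=y_\sigma I$ on $\Omega_\sigma$ and that $A_y$ is independent of $y$ elsewhere. Write its effective tensor as $f(y)I$.*

*Then $f$ is concave and $C^1$. The energy shares*

$$W_\sigma(y):=\frac{\partial\log f}{\partial\log y_\sigma}=\frac1{2f(y)}\int_{\Omega_\sigma}y_\sigma|E|^2$$

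*are nonnegative and sum to at most one. For $t=(t_\sigma)$, let $T$ be a random variable that equals $t_\sigma$ with probability $W_\sigma(\mathbf 1)$ and zero with the remaining probability. Then*

$$\big(\mathbb Ee^{-T}\big)^{-1}\le\frac{f(e^t)}{f(\mathbf 1)}\le\mathbb Ee^{T},\tag{A.1}$$

*and consequently*

$$\Big|\log\frac{f(e^t)}{f(\mathbf 1)}-\sum_\sigma W_\sigma(\mathbf 1)t_\sigma\Big|\le\frac12\|t\|_{\ell^\infty}^2.\tag{A.2}$$

*Proof.* For either $i$, the Dirichlet principle gives

$$f(y)=\min_\chi\int(e_i+\nabla\chi)\cdot A_y(e_i+\nabla\chi).$$

This is a minimum of affine functions of $y$, and the minimizing gradient depends continuously on $y$. Hence $f$ is concave and $C^1$, with $\partial_\sigma f=\int_{\Omega_\sigma}|Ee_i|^2$. This proves the assertions about $W_\sigma$.

Testing with the minimizer for $y=\mathbf 1$ gives the upper bound in (A.1). The dual principle states that $1/f(y)$ is the minimum of $\int j\cdot A_y^{-1}j$ over divergence-free fields $j$ with mean $e_1$. Testing with the first flux column for $y=\mathbf 1$, divided by $f(\mathbf 1)$, gives the lower bound. Finally, Hoeffding's lemma gives $\log\mathbb Ee^{\pm T}\le\pm\mathbb ET+\|t\|_{\ell^\infty}^2/2$, which implies (A.2). ∎

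### A.2. Routers and shields

For $\gamma\in(0,1)$, let $I_+=(-\gamma/2,\gamma/2)\subset\mathbb R/\mathbb Z$, and let $I_-$ be its complement. Given a sign $\zeta$ and numbers $y_\pm>0$, define the square-symmetric coefficient

$$A=\begin{cases}y_+I&\text{on }I_+\times I_+,\\ y_-I&\text{on }I_-\times I_-,\\ \operatorname{diag}(m^{-\zeta},m^{\zeta})&\text{on }I_+\times I_-,\\ \operatorname{diag}(m^{\zeta},m^{-\zeta})&\text{on }I_-\times I_+.\end{cases}\tag{A.3}$$

Write its effective tensor as $H_{\gamma,\zeta}(y_+,y_-)I$.

**Lemma A.2** (switch). *It holds that $H_{\gamma,\zeta}(1,1)=1$. At this point, the energy shares of $y_+$ and $y_-$ are $\mu^2$ and $(1-\mu)^2$, where*

$$\mu=\frac{\gamma m^\zeta}{\gamma m^\zeta+1-\gamma}.$$

*Proof.* Let $\phi'$ equal $\mu/\gamma$ on $I_+$ and $(1-\mu)/(1-\gamma)$ on $I_-$. Its mean is one, and the ratio of its two values is $m^\zeta$. For $y_\pm=1$, we therefore have

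$$A(x)=\operatorname{diag}\Big(\frac{\phi'(x_2)}{\phi'(x_1)},\frac{\phi'(x_1)}{\phi'(x_2)}\Big).$$

The potential $\phi(x_1)$ has mean gradient $e_1$ and divergence-free flux $\phi'(x_2)e_1$, so it solves the cell problem. Its energy density is $\phi'(x_1)\phi'(x_2)$. Integrating this density over the torus and over the two squares proves the claims. ∎

We use two instances of the switch. The *router* is $H_{1/2,\zeta}$. At $(1,1)$, it gives the share $\alpha_+$ to $y_\zeta$ and the share $\alpha_-$ to $y_{-\zeta}$, where

$$\alpha_+=\frac{m^2}{(m+1)^2},\qquad\alpha_-=\frac1{(m+1)^2},\qquad\alpha_+-\alpha_-=\frac{m-1}{m+1}=\theta^2.\tag{A.4}$$

The *shield* is $h_\zeta(y)=H_{m/(m+5),\zeta}(y,1)$. It is needed only for Theorem 4.3. We call it open if $\zeta=1$ and closed if $\zeta=-1$. At $y=1$, its share is $(1+5/m^2)^{-2}$ when open and $1/36$ when closed.

For a closed shield $h$ and $y\in[1/2,2]$, (A.1) gives $h(y)\le37/36$ and $h(y/2)\ge36/39$. By concavity,

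$$\frac{yh'(y)}{h(y)}\le2\Big(1-\frac{h(y/2)}{h(y)}\Big)<\frac14.\tag{A.5}$$

### A.3. A tree of switches

Fix $k\ge1$ and an integer $L\ge0$. In this subsection, $z$ and $\sigma$ range over $\{\pm1\}^k$, and $z_j$ is the $j$th coordinate of $z$. Set $F_\sigma(z,y)=y_\sigma$. For a word $\omega$ of length $j-1<k$, define recursively

$$F_\omega=H_{1/2,z_j}\Big(h_{z_j}^{\circ L}(F_{\omega,+1}),\ h_{-z_j}^{\circ L}(F_{\omega,-1})\Big),$$

where $\circ L$ denotes $L$-fold composition. Let $F$ be the function at the empty word, and let $W^F_\sigma=\partial\log F/\partial\log y_\sigma$.

By the chain rule, $W_\sigma^F$ is the product of the shares along the path to $\sigma$. At $y=\mathbf 1$, all intermediate values equal one. Thus $F(z,\mathbf 1)=1$ and

$$W^F_z(z,\mathbf 1)=\alpha_+^k(1+5/m^2)^{-2Lk}\ge\exp\Big(-\frac{2k}m-\frac{10Lk}{m^2}\Big).\tag{A.6}$$

If $L=0$, then

$$\big(W^F_\sigma(z,\mathbf 1)\big)_{z,\sigma}=\begin{pmatrix}\alpha_+&\alpha_-\\\alpha_-&\alpha_+\end{pmatrix}^{\otimes k}.\tag{A.7}$$

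Say that $\sigma$ is *far* from $z$ if they differ in more than $k/4$ coordinates. If $\|t\|_{\ell^\infty}\le1/2$, then (A.1) keeps all intermediate values of $F(z,e^t)$ in $[e^{-1/2},e^{1/2}]\subset[1/2,2]$. The path to a far leaf crosses at least $Lk/4$ closed shields. The products of the router shares sum to at most one over all leaves. Hence (A.5) gives

$$\sum_{\sigma\text{ far from }z}W^F_\sigma(z,e^t)\le2^{-Lk/2}.\tag{A.8}$$

We now replace this idealized tree by an actual scalar coefficient. A *template* consists of disjoint square-symmetric sets $\Omega_\sigma$, possibly empty, and a scalar coefficient on their complement. This coefficient must be square-symmetric, affine in $z$, and valued in $[K^{-1},K]$. Filling each $\Omega_\sigma$ with the value $y_\sigma$ gives an effective tensor $f(z,y)I$ and shares $W_\sigma(z,y)$.

**Lemma A.3** (finite scale separation). *There is a sequence of templates for which $f\to F$ and $W_\sigma\to W^F_\sigma$ for every $z$ and $\sigma$, locally uniformly in $y$. If $L=0$, each template can be taken constant on the squares of some finite grid.*

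*Proof.* We use the standard locality property of periodic homogenization [2, Chapter 1]. Partition $\mathbb T^2$ into finitely many rectangles, and place on each the rescaling $a_i(nx)$ of a bounded, uniformly elliptic periodic coefficient. As $n\to\infty$, the effective tensor converges to that of the coefficient which equals the effective tensor of $a_i$ on the $i$th rectangle.

Let $\mathfrak F$ be the closure of the set of template functions $f$ under locally uniform convergence. These functions are concave in $y$, so pointwise convergence is sufficient [24, Theorem 10.8]. The class $\mathfrak F$ contains the constant one and each coordinate $y_\sigma$.

Take two templates with functions $f_+$ and $f_-$, and let $\zeta=\pm z_j$. Place their $n$-fold rescalings on $I_+\times I_+$ and $I_-\times I_-$, respectively. Let $\varpi$ be the even periodic function that equals $K$ on $(-1/4,1/4)$ and $K^{-1}$ on the rest of the circle. If $\zeta=1$, put $\varpi(nx_1)$ on $I_+\times I_-$ and $\varpi(nx_2)$ on $I_-\times I_+$. If $\zeta=-1$, exchange these two patterns.

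The result is square-symmetric. It is affine in $z$, since every function of one sign is affine. It is therefore a template. The effective tensor of $\varpi(x_1)$ is $\operatorname{diag}(m^{-1},m)$. By locality and (A.3), the new template functions converge to $H_{\gamma,\zeta}(f_+,f_-)$.

By continuity of $H_{\gamma,\zeta}$, the class $\mathfrak F$ is closed under this operation. Hence $F\in\mathfrak F$. When differentiable concave functions converge to a differentiable limit on an open convex set, their gradients converge locally uniformly [24, Theorem 25.7]. This gives convergence of the shares.

If $L=0$, only $\gamma=1/2$ is used. Each template then has finitely many interfaces, all parallel to the axes and at rational coordinates. ∎

### A.4. Proof of Theorem 3.1

Take $L=0$ and $\rho=\theta^{2k}/2\le1/2$. By (A.4), the inverse of the matrix (A.7) has $\ell^\infty$ operator norm $(\alpha_+-\alpha_-)^{-k}=1/(2\rho)$. Lemma A.3 therefore provides a template, depending only on $k$ and $\kappa$, such that $W=(W_\sigma(z,\mathbf 1))_{z,\sigma}$ satisfies

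$$\|W^{-1}\|_{\ell^\infty\to\ell^\infty}\le1/\rho\qquad\text{and}\qquad\max_z|\log f(z,\mathbf 1)|\le\rho^2/4.$$

The hypothesis on $g$ gives $|\log(1+g)|\le\theta^{4k}/16=\rho^2/4$. Consider the continuous map

$$t\mapsto W^{-1}\big(\log(1+g)-\log f(\cdot,e^t)+Wt\big).$$

If $\|t\|_{\ell^\infty}\le\rho$, then (A.2) bounds the norm of the image by

$$\rho^{-1}\Big(\frac{\rho^2}4+\frac{\rho^2}4+\frac{\rho^2}2\Big)=\rho.$$

By Brouwer's theorem, the map has a fixed point $t$ in this cube. At the fixed point, $f(\cdot,e^t)=1+g$. The values $e^{t_\sigma}$ lie in $[1/2,2]\subseteq[K^{-1},K]$, so the filled template belongs to $\mathcal A$. ∎

## Appendix B. Proofs for Section 4

### B.1. Supporting estimates for the cell problem

Let $\Gamma$ be the $L^2$-orthogonal projection onto gradients of periodic functions, applied column by column. Its entries are second-order Riesz transforms. Its norms on $L^{4/3}$ and $L^4$ are therefore at most an absolute constant $C_\Gamma\ge1$. Set

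$$\Lambda=2C_\Gamma^2+1,\qquad p=4K\log\Lambda .$$

**Lemma B.1** (Chebyshev expansion). *For admissible $a$, let $b=(m-a)/s$ and $B=\Gamma b\Gamma$. Let $V_\ell=T_\ell(B)\Gamma(bI)$, where $T_\ell$ is the Chebyshev polynomial of degree $\ell$. With $\epsilon_0=1$ and $\epsilon_\ell=2$ for $\ell\ge1$,*

$$E=I+s\sum_{\ell\ge0}\epsilon_\ell\theta^\ell V_\ell,\qquad\|V_\ell\|_2\le\sqrt2,\qquad\|V_\ell\|_4\le C\Lambda^\ell.\tag{B.1}$$

*Proof.* The cell problem $\Gamma(aE)=0$ reads $(m-sB)(E-I)=s\Gamma(bI)$. Since $|b|\le1$, the operator $B$ is a self-adjoint contraction on $L^2$. On $[-1,1]$ we have $|T_\ell|\le1$ and

$$\frac1{m-s\lambda}=\frac{1-\theta^2}{1-2\theta\lambda+\theta^2}=\sum_{\ell\ge0}\epsilon_\ell\theta^\ell T_\ell(\lambda).$$

The spectral theorem gives the expansion and the $L^2$ bound.

In any norm in which $B$ has norm at most $C_\Gamma^2$, the recurrence $T_{\ell+1}(B)=2BT_\ell(B)-T_{\ell-1}(B)$ gives $\|T_\ell(B)\|\le\Lambda^\ell$. This applies to $L^4$. ∎

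**Lemma B.2** (stability). *Let $a$ and $a'$ be admissible, and let $E$ be the field of $a$. Then*

$$\frac{\|(a-a')E\|_2}{2K}\le\|G(a)-G(a')\|_2\le2K^2\|(a-a')E\|_2\le CK^4\|a-a'\|_p.\tag{B.2}$$

*If $a,\widehat a\in\mathcal A$ have coefficient vectors $\psi,\widehat\psi$, then*

$$\int\|G_{\widehat a}(z)-G_a(z)\|_2^2\,\nu(dz)\le CK^9\|\widehat\psi-\psi\|_p^2.\tag{B.3}$$

*Proof.* Testing both cell problems with $E'-E$ gives $\|E'-E\|_2\le K\|(a-a')E\|_2$. Together with the identity $J-J'=(a-a')E+a'(E-E')$, this proves the first two inequalities in (B.2).

Define $r$ by $1/r=1/2-1/p$. Interpolating the two bounds in (B.1) gives

$$\|V_\ell\|_r\le C\Lambda^{4\ell/p}=Ce^{\ell/K}.$$

By (1.1), it follows that $\|E\|_r\le CK\sum_\ell e^{-\ell/K}\le CK^2$. Hölder's inequality completes the proof of (B.2).

For each $x$, Khintchine's inequality bounds the $L^p(\nu)$ norm of $\widehat a(x,\cdot)-a(x,\cdot)$ by $\sqrt p\,|\widehat\psi(x)-\psi(x)|$. Now (B.3) follows from (B.2), Jensen's inequality, and Fubini's theorem. ∎

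### B.2. Proof of Theorem 4.1

**Lower bound.** Let $k=\lceil\log_22N\rceil\le d$. In Theorem 3.1, choose the values of $g$ independently and uniformly from $\{\pm w_k\}$, and supply exact labels. Each label reveals one value of $g$.

After $N$ observations, adaptive or not, at least half of the $2^k$ values are unobserved. Conditionally on the data, they are still uniform. Since $|I|^2=2$, the Bayes risk is at least $w_k^2$. By (1.1) and $2^k\le4N$,

$$\mathcal R_{\rm EE}(N,\delta)\ge w_k^2\ge\frac{e^{-17.6k/K}}{400}\ge\frac{(4N)^{-26/K}}{400}.\tag{B.4}$$

**Upper bound, Step 1: sparsity.** For a matrix field $V(x,z)$ with Walsh coefficients $V_S(x)$, define

$$\|V\|_*=\Big(\sum_S\|V_S\|_{4/3}^{4/3}\Big)^{3/4}.$$

The operator $\Gamma$ acts on each $V_S$ separately, so its norm for $\|\cdot\|_*$ is at most $C_\Gamma$. At each $x$, the function $b(x,\cdot)$ is affine, and the absolute values of its coefficients sum to at most one. Multiplication by a coordinate of $z$ permutes the Walsh coefficients. By Minkowski's inequality at each $x$, multiplication by $b$ is a contraction for $\|\cdot\|_*$. The recurrence in Lemma B.1 now gives $\|bV_\ell\|_*\le C\Lambda^\ell$.

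By (B.1),

$$\Psi_a=\Big(\int a\Big)I-s^2\sum_{\ell\ge0}\epsilon_\ell\theta^\ell\int bV_\ell .$$

The $\ell$th integral has degree at most $\ell+2$ in $z$ and norm at most $\sqrt2$.

Fix one entry of $\Psi_a$ and split the series after $\ell=D$. The Walsh coefficients of this entry decompose as $c_S=c_S'+c_S''$, where $c_S'=0$ for $|S|>D+2$ and

$$\sum_S|c_S'|^{4/3}\le(CK^2\Lambda^D)^{4/3},\qquad\sum_S|c_S''|^2\le CK^6\theta^{2D}.\tag{B.5}$$

**Step 2: thresholding.** Let $\eta=N^{-1}\log2d+\delta^2$. If $\eta\ge1$, the zero estimator suffices. Otherwise set

$$D=\Big\lfloor\frac{\log(1/\eta)}{8\log\Lambda}\Big\rfloor,\qquad\tau=\delta+K\sqrt{\frac{2(D+2)\log2d+2\log(1/\eta)}N}.$$

Then $\tau^2\le CK^2\eta\log(e/\eta)$.

For $|S|\le D+2$, compute the chosen entry of $N^{-1}\sum_nY_nz_n^S$. Keep it as the estimate of $c_S$ if its absolute value exceeds $2\tau$. Set all other coefficients to zero, and clip the resulting function to $[-K,K]$.

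There are at most $(2d)^{D+2}$ such sets $S$. By Hoeffding's inequality, all the empirical coefficients are within $\tau$ of their targets, except with probability $2\eta$. On this event, each thresholded coefficient has error at most $3\min(|c_S|,\tau)$. The squared error is then at most

$$9\sum_{|S|\le D+2}\min(c_S^2,\tau^2)+\sum_{|S|>D+2}c_S^2\le18\tau^{2/3}\sum_S|c_S'|^{4/3}+18\sum_S|c_S''|^2 .$$

Our choices give

$$\tau^{2/3}\le CK^{2/3}\eta^{1/4},\qquad\Lambda^{4D/3}\le\eta^{-1/6},\qquad\theta^{2D}\le C\eta^{1/(2K\log\Lambda)}.$$

By (B.5), the squared error is at most $CK^6\eta^{c/K}$. The exceptional event contributes at most $8K^2\eta$. Summing over the four entries completes the proof. ∎

### B.3. Proof of Theorem 4.2

Alessandrini and Nesi [1] proved that $\det E>0$ almost everywhere for every bounded, measurable, uniformly elliptic periodic conductivity in the plane.

**Lemma B.3** (identification). *An admissible coefficient is determined by its flux $J$. It is also determined by $E$ together with its effective tensor.*

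*Proof.* The Jacobian determinant of a map in $H^1(\mathbb T^2;\mathbb R^2)$ has integral zero. If $a$ and $a'$ have the same flux, then $E'-E=(a/a'-1)E$. The columns of $E'-E$ are gradients of periodic functions, so

$$0=\int\det(E'-E)=\int(a/a'-1)^2\det E .$$

Thus $a=a'$.

Now suppose that $E=E'$ and that the effective tensors agree. The columns of $J-J'=(a-a')E$ are divergence-free and have mean zero. They are therefore rotated gradients of periodic functions. This gives $\int(a-a')^2\det E=0$, and again $a=a'$. ∎

The map $a\mapsto J$ is continuous and injective on a closed subset of $L^p$. Its inverse is therefore Borel, by the Lusin–Souslin theorem.

**Lemma B.4** (pointwise regression). *Suppose that $\|\widetilde a_n-a(\cdot,z_n)\|_p\le\eta$ for every $n$. Put $X_n=(1,z_n)$. Let $\widehat\psi(x)$ be the minimizer of least Euclidean norm of*

$$P\ni\psi\mapsto\sum_n|\psi\cdot X_n-\widetilde a_n(x)|.$$

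*Then the corresponding $\widehat a\in\mathcal A$ satisfies*

$$\mathbb E\int\|G_{\widehat a}(z)-G_a(z)\|_2^2\,\nu(dz)\le C\kappa^6\Big(\eta^2+\frac{\log2d}N\Big).$$

*Proof.* Define

$$Z=\sup_{\|v\|_{\ell^1}\le1}\Big|\frac1N\sum_n|v\cdot X_n|-\mathbb E|v\cdot X_1|\Big|.$$

With independent signs $\xi_n$, symmetrization and contraction give

$$\mathbb EZ\le4\,\mathbb E\Big\|\frac1N\sum_n\xi_nX_n\Big\|_{\ell^\infty}\le4\sqrt{\frac{2\log(2d+2)}N}.$$

Changing one input changes $Z$ by at most $1/N$. The Efron–Stein inequality therefore gives $\mathbb EZ^2\le CN^{-1}\log2d$.

By Khintchine's inequality, $\mathbb E|v\cdot X_1|\ge|v|/2$ for every deterministic $v$. The vector $v(x)=\widehat\psi(x)-\psi(x)$ has $\ell^1$ norm at most $2s\le K$. The definition of $Z$ and the minimality of $\widehat\psi$ now give, simultaneously for almost every $x$,

$$\frac{|v(x)|}2\le\frac1N\sum_n|v(x)\cdot X_n|+KZ\le\frac2N\sum_n|\widetilde a_n(x)-a(x,z_n)|+KZ.$$

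Hence $\|v\|_p\le4\eta+2KZ$. The assertion follows from (B.3). ∎

**Upper bound.** By Lemma B.3, exact fluxes allow $\eta=0$ in Lemma B.4. Since $q$ has norm one, this gives the first bound.

If the vectors $X_n$ span $\mathbb R^{d+1}$, then $\widehat a=a$. Their rank is unchanged when the signs are recoded as bits, and it is then at least their rank over $\mathbb F_2$. Each nonzero vector of $\mathbb F_2^{d+1}$ annihilates all $N$ rows with probability at most $2^{-N}$. Thus $\widehat a=a$ except with probability $2^{d+1-N}$. The squared error never exceeds $2\kappa$, which gives the second bound.

**Lower bound.** Take $\psi_0=m$. Let $v=(\psi_1,\dots,\psi_{2N})$ be constant in $x$ and uniform on the sphere of radius $s/\sqrt{2N}$, and set the remaining $\psi_j$ to zero. Then $a\in\mathcal A$ and $G_a(z)=(I,a(z)I)$.

The data are $N$ linear measurements of $v$. Let $\Pi$ be the projection onto their kernel, which has dimension at least $N$. Conditionally on the data, $\Pi v$ has a symmetric law. By Parseval's identity, the Bayes risk is at least

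$$2\,\mathbb E|\Pi v|^2\ge\frac{s^2}{2N}\ge\frac{\kappa}{15N}.\qquad∎$$

### B.4. Proof of Theorem 4.3

The upper bound requires a quantitative statement that the field reaches every region.

**Lemma B.5** (energy in small sets). *For admissible $a$ and measurable $U\subseteq[0,1]^2$,*

$$|U|\le C_\kappa\Big(\int_U|E|^2\Big)^{1/K}.$$

*Proof.* On $\mathbb R^2$, let $u=x_1+\chi_1$. Let $v$ be its stream function, so that $\nabla v$ is $a\nabla u$ rotated counterclockwise by a right angle. The derivative of $\Phi=(u,v)$ has singular values $|\nabla u|$ and $a|\nabla u|$, and determinant $a|\nabla u|^2$. Thus $\Phi$ is $K$-quasiregular.

The map $\Phi$ differs by a periodic function from a linear map of positive determinant. It therefore has degree one and is a $K$-quasiconformal homeomorphism of the plane. Also, $1\le|\Phi(e_1)-\Phi(0)|\le2K$. By quasisymmetry of $\Phi$ and $\Phi^{-1}$ [4, Chapter 3], the set $\Phi([0,1]^2)$ lies in a disk $\mathcal B$ with $|\mathcal B|\ge1$ and $|\Phi^{-1}(\mathcal B)|\le C_\kappa$.

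Astala's area distortion theorem [3], [4, Chapter 13] states that

$$|\Theta(U')|\le C_\kappa|\Theta(\mathcal B)|\,\big(|U'|/|\mathcal B|\big)^{1/K}$$

for every $K$-quasiconformal map $\Theta$ of the plane, every disk $\mathcal B$, and every measurable $U'\subseteq\mathcal B$. Apply it to $\Theta=\Phi^{-1}$ and $U'=\Phi(U)$, and use $|\Phi(U)|\le K\int_U|E|^2$. ∎

**Upper bound.** Fix a countable $L^p$-dense list of admissible coefficients. Let $\widetilde a_n$ be its first member with $\|G(\widetilde a_n)-Y_n\|_2\le2\delta$. Such a member exists by (B.2).

Write $a_n=a(\cdot,z_n)$, with field $E_n$. By (B.2), $\|(\widetilde a_n-a_n)E_n\|_2\le6K\delta$. The set $U=\{|\widetilde a_n-a_n|>\sqrt\delta\}$ therefore satisfies $\int_U|E_n|^2\le36K^2\delta$. Lemma B.5 gives $|U|\le C_\kappa\delta^{1/K}$, and hence

$$\|\widetilde a_n-a_n\|_p\le\sqrt\delta+K|U|^{1/p}\le C_\kappa\delta^{1/(Kp)}.$$

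Since $Kp=4\kappa\log\Lambda$, Lemma B.4 proves the upper bound.

**Lower bound, Step 1: the composites.** Let $k=\lceil8\log2N\rceil\le d$, and identify each input with its first $k$ coordinates. Let $L$ be the least integer such that

$$32K^5\,2^{-Lk/2}\le\delta^2.$$

Then $Lk\le k+C\log(K/\delta)$. Let $\rho\le1/2$ be half of the rightmost expression in (A.6).

By Lemma A.3, (A.6), and (A.8), there is a template such that, for all $z$ and all $\|t\|_{\ell^\infty}\le1/2$,

$$f(z,e^t)\ge\tfrac12,\qquad W_z(z,\mathbf 1)\ge\rho,\qquad\sum_{\sigma\text{ far from }z}W_\sigma(z,e^t)\le2\cdot2^{-Lk/2}.$$

Fill it with $y_\sigma=e^{\rho\xi_\sigma}$, where the $\xi_\sigma$ are independent uniform signs. This defines a random $a\in\mathcal A$.

**Step 2: the solver.** At input $z$, let $a'$ be obtained from $a(\cdot,z)$ by resetting $y_\sigma$ to one for every $\sigma$ far from $z$. Define $\widetilde G(z)=G(a')$.

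On the modified sets, $(a-a')^2\le2a$. By (B.2), Lemma A.1, and $f\le K$,

$$\|\widetilde G(z)-G_a(z)\|_2^2\le8K^4\sum_{\sigma\text{ far from }z}\int_{\Omega_\sigma}a|E|^2\le32K^5\,2^{-Lk/2}\le\delta^2.$$

Thus $\widetilde G$ is a permitted solver. Its value at $z$ does not depend on the signs $\xi_\sigma$ with $\sigma$ far from $z$.

**Step 3: the risk.** By Hoeffding's inequality, a test input $z$ is far from all training inputs with probability at least $1-Ne^{-k/8}\ge1/2$. In that case, changing $\xi_z$ leaves the data unchanged.

By (A.2), changing $\xi_z$ changes $\log f(z,y)$ by at least $2\rho W_z(z,\mathbf 1)-\rho^2\ge\rho^2$. It therefore changes $f(z,y)$ by at least $\rho^2/2$. The Bayes risk is at least

$$\frac12\cdot2\Big(\frac{\rho^2}4\Big)^2=\frac1{256}\exp\Big(-\frac{8k}m-\frac{40Lk}{m^2}\Big).$$

Since $m\ge K/2$ and $Lk\le k+C\log(K/\delta)$, this is at least $cN^{-C/K}\delta^{C/\kappa}$. ∎

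### B.5. Proof of Theorem 4.4

By (1.1), $w_k>\varepsilon$. After permuting coordinates, Theorem 3.1 realizes $\Psi_S(z)=(1+w_kz^S)I$ on the stated grid for every set $S$ of size $k$.

Any query can be written as

$$\varphi(z,\Psi_S(z))=\varphi_0(z)+z^S\varphi_1(z),$$

where $\varphi_0$ and $\varphi_1$ do not depend on $S$ and $|\varphi_1|\le1$. Let the oracle answer $\mathbb E\varphi_0$ whenever this is permitted. By Parseval's identity, it is permitted for all but $\tau^{-2}$ sets $S$.

Fix the internal randomness of an algorithm that makes at most $Q$ queries. All but $Q\tau^{-2}$ sets produce the same answers, and hence the same output. Distinct maps $\Psi_S$ are at $L^2(\nu)$ distance $2w_k>2\varepsilon$, so this output is accurate for at most one of them. For uniform $S$, the success probability is therefore at most $(Q\tau^{-2}+1)/\binom dk$. This proves part 1.

For part 2, Lemma B.3 shows that the value of $a(\cdot,z)$ on each grid square is a function of the label. Query this value, divided by $K$, times each coordinate of $(1,z)$. The answers determine $\psi$ on that square to within $K\tau$ in $\ell^\infty$. Choose any consistent $\widehat\psi\in P$. Then

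$$|\widehat\psi-\psi|^2\le\|\widehat\psi-\psi\|_{\ell^\infty}\|\widehat\psi-\psi\|_{\ell^1}\le2K^2\tau.$$

By (B.3), the squared error is at most $C\kappa^6\tau$. ∎

### B.6. Proof of the sample complexity comparison

Part 1 follows by solving the bounds of Theorems 4.1 and 4.2 for $N$. Part 2 follows from (B.4) with $k=d$ and from the exact recovery statement of Theorem 4.2.

For part 3, Theorem 4.1 gives $c/K\le\rho_{\rm EE}\le26/K$. Theorems 4.1–4.3 and the inequality $\mathcal R_{\rm FF}\le\mathcal R_{\rm EE}$ give

$$\max\Big\{\frac cK,\ \min\Big(1,\frac{c\beta}\kappa\Big)\Big\}\le\rho_{\rm FF}\le\min\Big\{1,\ \frac CK+\frac{C\beta}\kappa\Big\}.$$

These bounds imply the remaining assertions. ∎
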